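\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Normal}{\mathrm{Normal}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf A Short Proof of Asymptotic Normality\\ for Subgraph Counts in Network Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sample of independent networks, each with its own number of nodes and its own kernel. Maugis, Olhede, Priebe and Wolfe gave the mean, the covariance and a central limit theorem for the average subgraph densities of such a sample. We prove these results in about a page, quoting only L\'evy's continuity theorem. The moments come from reading a density as the probability that a random copy of the subgraph is present. Normality comes from one bound on the characteristic function, which requires the covariance neither to converge nor to be nonsingular. The original statement also asserts that a limiting covariance always exists, and we show by example that this is false. We prove that the normal approximation with the exact covariance is always valid, and that a limit law exists precisely when this covariance converges.
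\end{abstract}

\section{Introduction}

We give a short proof of the central limit theorem for subgraph counts in network samples of \citet[Theorems~1 and~2]{maugis2020}. The proof uses two facts about a subgraph density: it is a conditional probability, and it therefore lies between $0$ and $1$.

The setting is that of $N$ independent networks $G_1,\dots,G_N$, such as the brain networks of $N$ subjects. Their sizes may differ and their nodes are not matched. One records the densities of a few small graphs in each network and averages them over the sample. The theorem says that these averages are unbiased, $\sqrt N$-consistent and jointly asymptotically normal, and it gives their covariance in closed form.

Earlier work falls into two groups. The first studies one large network, where the dependence between overlapping copies is the main obstacle \citep{rucinski1988,bickel2011,bhattacharya2023,qi2024}. The second studies samples of networks \citep{maugis2020,bravo2023,dan2026}. The only proof of the present theorem that we know is the original one. It first expands a product of subgraph counts as a linear combination of counts, and computes covariances by the same reindexing; \citet{bravo2023} and \citet{qi2024} use expansions of this kind as well. It then argues, with automorphism counts, that the averaged covariance converges. Finally it checks the Lindeberg condition, and applies the Lindeberg--Feller theorem and the Cram\'er--Wold device.

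We make two changes. First, we draw copies at random instead of summing over them. One identity then gives both moments, and the weights in the covariance formula appear as probabilities. Second, we compare the statistic with the normal law having \emph{its own} covariance at each $N$. There is then no limit to construct and no variance to divide by, and since densities are bounded there is nothing to truncate.

The ingredients are classical. The reading of densities as probabilities and the formula for the mean are in \citet[Section~1 and Lemma~2.4]{lovasz2006}. Sorting pairs of subsets by their overlap goes back to \citet{hoeffding1948}, and pairs of random subsets underlie the product in the flag algebras of \citet{razborov2007}. Our bound on the characteristic function is Lyapunov's argument for bounded summands \citep[see][Section~27]{billingsley1995}. What we add is the observation that these suffice, and the exact form of the statement.

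That form differs from the original in one substantive way. \citet{maugis2020} assert convergence to a fixed normal law for every admissible sequence of sizes. This clause cannot be proved, since it fails even for edge counts in Erd\H{o}s--R\'enyi graphs. We prove it in every case where it is true, and prove a normal approximation that holds in all cases. We also restore a factor $N$ missing from the covariance formula, and weaken the lower bound on the network sizes by a factor of two.

Section~\ref{sec:copies} introduces the model and random copies. Sections~\ref{sec:simple} and~\ref{sec:general} state the theorem for one kernel and for varying kernels. Section~\ref{sec:converge} gives the counterexample and its consequences for testing, and a discussion follows. The proofs are in the Appendix.

\section{Subgraph Densities Through Random Copies}\label{sec:copies}

We first fix the statistics and the model. Graphs are finite and simple, $|F|$ is the number of nodes of $F$, and $K_m$ is the complete graph on $\{1,\dots,m\}$. We write $F\subset G$ if every node and every edge of $F$ belongs to $G$, and $F\equiv F'$ if $F$ and $F'$ are isomorphic.

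\begin{Definition}[Count $X_F(G)$ and density $t_F(G)$]
A copy of $F$ in $G$ is a graph $A\subset G$ with $A\equiv F$, and $X_F(G)$ is the number of such copies. If $|G|=m\ge|F|$, the density of $F$ in $G$ is $t_F(G)=X_F(G)/X_F(K_m)\in[0,1]$.
\end{Definition}

\begin{Definition}[Random graph $G_m(f)$ and moment $\mu_F(f)$]
A kernel is a symmetric measurable function $f:[0,1]^2\to[0,1]$. To draw $G\sim G_m(f)$, take independent uniform $x_1,\dots,x_m\in[0,1]$ and, given these, keep each edge $uv$ of $K_m$ independently with probability $f(x_u,x_v)$. The moment of $f$ associated with $F$ is
\[
\mu_F(f)=\int_{[0,1]^{V(F)}}\prod_{uv\in E(F)}f(x_u,x_v)\,dx .
\]
\end{Definition}

The covariance is expressed through the graphs that two copies can form. We keep the notation of \citet{maugis2020} for these.

\begin{Definition}[Unions and their weights]
Given $F$ and $F'$, let $\HH_{FF'}$ be the set of graphs, up to isomorphism, that are the union of a copy of $F$ and a copy of $F'$. Let $\HH^*_{FF'}$ be this set without the disjoint union $F\sqcup F'$. For $H\in\HH_{FF'}$, let $c_H$ be the number of ordered pairs, made of a copy of $F$ and a copy of $F'$ in $H$, whose union is $H$. For $m\ge\max(|F|,|F'|)$, set
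\[
p_H(m)=\frac{c_H\,X_H(K_m)}{X_F(K_m)\,X_{F'}(K_m)} .
\]
\end{Definition}

The number $p_H(m)$ is the probability that independent uniform copies of $F$ and $F'$ in $K_m$ together form a copy of $H$. This interpretation yields the next lemma, which is the only place where the graph model is used.

\begin{Lemma}[Moments for one network]\label{lem}
If $G\sim G_m(f)$ and $m\ge\max(|F|,|F'|)$, then $\E\,t_F(G)=\mu_F(f)$ and
\[
\cov\big(t_F(G),t_{F'}(G)\big)=\sum_{H\in\HH^*_{FF'}}p_H(m)\big(\mu_H(f)-\mu_F(f)\mu_{F'}(f)\big).
\]
\end{Lemma}

From now on, $\F$ is a set of $d$ graphs and $n=(n_j)_{j\ge1}$ is any sequence of integers with $n_j\ge\max_{F\in\F}|F|$. We write $t(G)=(t_F(G))_{F\in\F}$ and $\mu(f)=(\mu_F(f))_{F\in\F}$. The estimator is
\[
\hat\mu_N=(\hat\mu_{N,F})_{F\in\F}=\frac1N\sum_{j=1}^N t(G_j).
\]
Normal laws are allowed to be degenerate.

\section{The simple case: One kernel for all networks}\label{sec:simple}

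We begin with networks that share a kernel and differ only in size.

\begin{Theorem}[Moments and normality of average densities]\label{thm1}
Let $G_j\sim G_{n_j}(f)$, $j\ge1$, be independent. Set $S_N=\sqrt N(\hat\mu_N-\mu(f))$, and let $\Sigma_N$ be the covariance matrix of $S_N$.
\begin{enumerate}
\item[(a)] The estimator is unbiased and $\sqrt N$-consistent: $\E S_N=0$ and $\E\|S_N\|_2^2\le d$.
\item[(b)] For $F,F'\in\F$, and with $\omega_H(n;N)=N^{-1}\sum_{j=1}^Np_H(n_j)$,
\begin{equation}\label{cov1}
(\Sigma_N)_{FF'}=N\cov(\hat\mu_{N,F},\hat\mu_{N,F'})
=\sum_{H\in\HH^*_{FF'}}\omega_H(n;N)\big(\mu_H(f)-\mu_F(f)\mu_{F'}(f)\big).
\end{equation}
\item[(c)] $S_N$ converges in distribution if and only if $\Sigma_N$ converges, and the limit is then $\Normal(0,\lim\Sigma_N)$. The same holds along any subsequence.
\item[(d)] Whether or not $\Sigma_N$ converges, if $Z_N\sim\Normal(0,\Sigma_N)$, then $\E h(S_N)-\E h(Z_N)\to0$ for every bounded continuous $h:\R^d\to\R$.
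\end{enumerate}
\end{Theorem}

The weights $\omega_H(n;N)$ are those of \citet{maugis2020}, who equate the last sum in~\eqref{cov1} with the covariance itself rather than with $N$ times the covariance. They assume $n_j\ge2\max_{F\in\F}|F|$, which leaves room for two disjoint copies. We do not need this, since a union too large to fit simply has probability zero.

\begin{Remark}[Sizes with limiting frequencies]
The matrix $\Sigma_N$ converges whenever, for each $m$, the proportion of $j\le N$ with $n_j=m$ converges. This covers constant sizes, periodic sizes and sizes tending to infinity. Indeed, two independent uniform copies in $K_m$ share $|F||F'|/m$ nodes on average, so $p_H(m)\le|F||F'|/m$ for $H\in\HH^*_{FF'}$. For any $M$, the sizes above $M$ thus contribute at most $|F||F'|/M$ to $\omega_H(n;N)$, while the contribution of the other sizes converges. Letting $M$ grow shows that $\omega_H(n;N)$ converges.
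\end{Remark}

\section{The general case: One kernel per network}\label{sec:general}

We now let the kernel vary across the sample. Only the centering and the covariance formula change.

\begin{Theorem}[Varying kernels]\label{thm2}
Let $f_1,f_2,\dots$ be kernels, and let $G_j\sim G_{n_j}(f_j)$, $j\ge1$, be independent. Set
\[
S_N=\sqrt N\Big(\hat\mu_N-\frac1N\sum_{j=1}^N\mu(f_j)\Big),
\]
and let $\Sigma_N$ be the covariance matrix of $S_N$. Then parts (a), (c) and (d) of Theorem~\ref{thm1} hold, and
\begin{equation}\label{cov2}
(\Sigma_N)_{FF'}=\frac1N\sum_{j=1}^N\ \sum_{H\in\HH^*_{FF'}}p_H(n_j)\big(\mu_H(f_j)-\mu_F(f_j)\mu_{F'}(f_j)\big).
\end{equation}
\end{Theorem}

When all the $f_j$ equal $f$, exchanging the two sums turns~\eqref{cov2} into~\eqref{cov1}. Theorem~\ref{thm1} is therefore a special case of Theorem~\ref{thm2}.

\section{Must the covariance converge?}\label{sec:converge}

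It need not, even with one kernel and bounded sizes. Take $\F=\{K_2\}$ and the constant kernel $f=1/2$. For $2^\ell\le j<2^{\ell+1}$, let $n_j=4$ if $\ell$ is even and $n_j=5$ if $\ell$ is odd. All the hypotheses of \citet[Theorem~1]{maugis2020} are met.

Each edge density is the average of $6$ or of $10$ independent Bernoulli$(1/2)$ variables, so its variance is $1/24$ or $1/40$. Among the first $N$ networks, the number with four nodes is $N/3$ when $N=4^k-1$, and $(2N+1)/3$ when $N=2\cdot4^k-1$. Along these two subsequences, $\Sigma_N$ tends respectively to
\[
\frac13\cdot\frac1{24}+\frac23\cdot\frac1{40}=\frac{11}{360}
\qquad\text{and}\qquad
\frac23\cdot\frac1{24}+\frac13\cdot\frac1{40}=\frac{13}{360}.
\]
By Theorem~\ref{thm1}(c), $S_N$ has two different subsequential limit laws, so it does not converge in distribution. The gap in the original proof is the step where a sequence with increments of order $1/N$ is concluded to be Cauchy.

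A test against a specified model does not need a limiting covariance, because $\Sigma_N$ can be computed from~\eqref{cov2} under the null. The usual $\chi^2$ calibration remains valid, including in the example above.

\begin{Corollary}[Mahalanobis test]\label{cor}
In the setting of Theorem~\ref{thm2}, suppose that the smallest eigenvalue $\lambda_N$ of $\Sigma_N$ satisfies $N\lambda_N\to\infty$. Then, in distribution,
\[
\Sigma_N^{-1/2}S_N\to\Normal(0,I_d)
\qquad\text{and}\qquad
S_N^\top\Sigma_N^{-1}S_N\to\chi^2_d .
\]
\end{Corollary}

\section{Discussion}

We have derived the limit theory of average subgraph densities from one identity and one inequality, namely~\eqref{key} and~\eqref{cf} in the Appendix. Table~\ref{tab} shows what becomes of each step of the original proof.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{.46\textwidth}p{.44\textwidth}}
\toprule
Step in \citet{maugis2020} & Present proof\\
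\midrule
Product expansion for counts; separate computations of mean and covariance & Identity~\eqref{key}, used twice; pairs are counted once, in $K_m$, to evaluate $p_H(m)$\\[3pt]
Automorphism bounds and the Cauchy argument & Not needed\\[3pt]
Divergence of the variance of the sum; the Lindeberg condition & Not needed\\[3pt]
Lindeberg--Feller theorem and Cram\'er--Wold device & Inequality~\eqref{cf}, proved directly, and the continuity theorem\\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}\label{tab}
\end{table}

The original proof takes the divergence of the variance for granted. It fails when $f=1$, for instance, or when the sizes grow fast enough; our argument covers these cases without separate treatment. One could also replace~\eqref{cf} by an appeal to a multivariate Lindeberg--Feller theorem \citep[Proposition~2.27]{vaart1998}. This would only move the work into the citation, since the usual proof of that theorem is the same estimate with a truncation added.

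The analytic half of the argument uses only independence and boundedness, so it applies to any bounded network summary. For the same reason, it draws on the number of networks alone. It says nothing about a fixed number of networks of growing size, where non-normal limits can occur \citep{bhattacharya2023}.

\appendix
\section*{APPENDIX A: Moments and normality of subgraph densities}

We quote one result, L\'evy's continuity theorem \citep[Theorem~2.13]{vaart1998}: random vectors $Y_N$ in $\R^d$ converge in distribution to a random vector $Y$ if and only if $\E e^{\ii a\cdot Y_N}\to\E e^{\ii a\cdot Y}$ for every $a\in\R^d$. Recall that $\Normal(0,\Sigma)$ has characteristic function $e^{-a^\top\Sigma a/2}$, for any positive semi-definite $\Sigma$.

We first prove the lemma.

\begin{proof}[Proof of Lemma~\ref{lem}]
For a fixed $B\subset K_m$, conditioning on $x_1,\dots,x_m$ gives $\P(B\subset G)=\mu_B(f)$. Hence, for a random $B\subset K_m$ independent of $G$,
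\begin{equation}\label{key}
\P(B\subset G)=\E\,\mu_B(f).
\end{equation}
Let $A$ and $A'$ be uniformly chosen copies of $F$ and $F'$ in $K_m$, with $A$, $A'$ and $G$ independent. Then
\[
t_F(G)=\P(A\subset G\mid G)
\qquad\text{and}\qquad
t_F(G)\,t_{F'}(G)=\P(A\cup A'\subset G\mid G).
\]
Taking expectations and using~\eqref{key}, we get $\E\,t_F(G)=\mu_F(f)$ and
\[
\cov\big(t_F(G),t_{F'}(G)\big)=\E\big[\mu_{A\cup A'}(f)-\mu_F(f)\mu_{F'}(f)\big].
\]
This is the stated sum. Indeed $\P(A\cup A'\equiv H)=p_H(m)$, as there are $X_H(K_m)$ choices for the union and then $c_H$ for the pair. The term $H=F\sqcup F'$ is zero, because the integral defining $\mu_{F\sqcup F'}(f)$ factorizes.
\end{proof}

Next we prove Theorem~\ref{thm2}, which contains Theorem~\ref{thm1}.

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
\textbf{Computing the moments:} Lemma~\ref{lem} and the independence of the $G_j$ give $\E S_N=0$ and~\eqref{cov2}. Densities lie in $[0,1]$, so the entries of $\Sigma_N$ lie in $[-1,1]$, and $\E\|S_N\|_2^2=\operatorname{tr}\Sigma_N\le d$. This proves (a) and (b).

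\medskip\noindent
\textbf{Comparing with a normal law:} Fix $a\in\R^d$ and put $\delta=\|a\|_1/\sqrt N$. Then $a\cdot S_N$ is the sum of the independent centered variables
\[
U_j=a\cdot\big(t(G_j)-\mu(f_j)\big)/\sqrt N,\qquad |U_j|\le\delta .
\]
Their variances $v_j$ are at most $\delta^2$ and add up to $a^\top\Sigma_Na$. Taylor's formula gives
\[
\Big|\E e^{\ii U_j}-\Big(1-\frac{v_j}2\Big)\Big|\le\frac{\E|U_j|^3}{6}\le\frac{\delta v_j}{6},
\qquad
\Big|e^{-v_j/2}-\Big(1-\frac{v_j}2\Big)\Big|\le\frac{v_j^2}{8}\le\frac{\delta^2v_j}{8}.
\]
For complex numbers of modulus at most one, $|\prod z_j-\prod w_j|\le\sum|z_j-w_j|$, as one sees by replacing the factors one at a time. With $z_j=\E e^{\ii U_j}$ and $w_j=e^{-v_j/2}$, this yields
\begin{equation}\label{cf}
\Big|\E e^{\ii a\cdot S_N}-e^{-a^\top\Sigma_Na/2}\Big|\le\Big(\frac\delta6+\frac{\delta^2}8\Big)\,a^\top\Sigma_Na .
\end{equation}
Since $\Sigma_N$ is bounded, the right side tends to zero as $N\to\infty$.

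\medskip\noindent
\textbf{Passing to the limit:} Let $N\to\infty$ along any subsequence. If $\Sigma_N\to\Sigma$, then $\Sigma$ is positive semi-definite, and $S_N\to\Normal(0,\Sigma)$ by~\eqref{cf} and the continuity theorem. Conversely, if $S_N$ converges in distribution, then by~\eqref{cf} the bounded sequence $a^\top\Sigma_Na$ converges for every $a$, so the symmetric matrix $\Sigma_N$ converges. This proves (c).

Finally, every subsequence has a further subsequence along which the bounded matrix $\Sigma_N$ converges. Along it, $S_N$ and $Z_N$ have the same limit law, so $\E h(S_N)-\E h(Z_N)\to0$. This proves (d).
\end{proof}

The corollary follows from the same inequality.

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $b\in\R^d$ and, for $N$ large enough that $\lambda_N>0$, apply~\eqref{cf} with $a=\Sigma_N^{-1/2}b$. Then $a^\top\Sigma_Na=\|b\|_2^2$ and $\delta\le\|b\|_2\sqrt{d/(N\lambda_N)}\to0$. So the characteristic function of $\Sigma_N^{-1/2}S_N$ at $b$ tends to $e^{-\|b\|_2^2/2}$. This gives the first limit, and taking squared norms gives the second.
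\end{proof}

\begin{thebibliography}{}

\bibitem[Bhattacharya et~al.(2023)]{bhattacharya2023}
Bhattacharya, B.~B., A.~Chatterjee, and S.~Janson (2023).
Fluctuations of subgraph counts in graphon based random graphs.
\emph{Combin. Probab. Comput.}~32. arXiv:2104.07259.

\bibitem[Bickel et~al.(2011)]{bickel2011}
Bickel, P.~J., A.~Chen, and E.~Levina (2011).
The method of moments and degree distributions for network models.
\emph{Ann. Statist.}~39, 2280--2301.

\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995).
\emph{Probability and Measure} (3rd ed.). New York: Wiley.

\bibitem[Bravo-Hermsdorff et~al.(2023)]{bravo2023}
Bravo-Hermsdorff, G., L.~M. Gunderson, P.-A. Maugis, and C.~E. Priebe (2023).
Quantifying network similarity using graph cumulants.
\emph{J. Mach. Learn. Res.}~24(187), 1--27.

\bibitem[Dan(2026)]{dan2026}
Dan, S. (2026).
Two-sample testing for random graphs without vertex correspondence.
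arXiv:2610.07503.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}~19, 293--325.

\bibitem[Lov\'asz and Szegedy(2006)]{lovasz2006}
Lov\'asz, L. and B.~Szegedy (2006).
Limits of dense graph sequences.
\emph{J. Combin. Theory Ser.~B}~96, 933--957. arXiv:math/0408173.

\bibitem[Maugis et~al.(2020)]{maugis2020}
Maugis, P.-A.~G., S.~C. Olhede, C.~E. Priebe, and P.~J. Wolfe (2020).
Testing for equivalence of network distribution using subgraph counts.
\emph{J. Comput. Graph. Statist.}~29(3), 455--465.
Our comments on statements and proofs refer to the arXiv text, arXiv:1701.00505.

\bibitem[Qi et~al.(2024)]{qi2024}
Qi, M., C.-W. Hua, T.~Li, and W.~Zhou (2024).
Multivariate inference of network moments by subsampling.
arXiv:2409.01599.

\bibitem[Razborov(2007)]{razborov2007}
Razborov, A.~A. (2007).
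Flag algebras.
\emph{J. Symbolic Logic}~72, 1239--1282.

\bibitem[Ruci\'nski(1988)]{rucinski1988}
Ruci\'nski, A. (1988).
When are small subgraphs of a random graph normally distributed?
\emph{Probab. Theory Related Fields}~78, 1--10.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.

\end{thebibliography}
\end{document}
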